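# SHARP RATES OF CONVERGENCE OF THE MINIMAL VALUES FOR SET OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal Hölder exponents for the stability of exact minimal values of set optimization problems ordered by the Minkowski difference. The feasible sets are compact, and the objective mappings are continuous with compact values in a fixed ball of $\mathbb R^d$, $d\ge2$. Without convexity, connectedness or growth conditions, a dense set of minimal values survives every perturbation of size $\varepsilon$ up to an error $O(\varepsilon^{1/(d+1)})$. The exponent improves to $2/(d+1)$ for convex values, and it is at least $1/(n+1)$ for Lipschitz mappings of $n$ variables. These exponents are optimal. On the class of convexlike problems, with no bound on the number of variables, the minimal value mapping is weak Lipschitz, while the supremum of the Hölder exponents of its submappings is exactly $2/(d+1)$. For $d\ge4$, an explicit selection attains it.

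**Keywords.** Hölder continuity; Minkowski difference; Painlevé–Kuratowski convergence; Selections; Set optimization problems.

## 1. Introduction

In a set optimization problem, the values of a set-valued mapping are compared by an order relation between sets; see [1]. The data are rarely known exactly. One therefore wants to know whether the solutions survive a perturbation, and how far they move.

The first question has a large literature, going back to Attouch and Riahi [2] in the vector case. Gutiérrez *et al.* [3] and Karuna and Lalitha [4] proved convergence results for set optimization problems. Han [5] replaced convexity by cone-quasiconnectedness. Peng *et al.* [6] recently treated relations induced by improvement sets. Less is known about the second question. Bednarczuk [7] obtained Hölder estimates for minimal points under a growth condition on the rate of containment, and Han [8] obtained Lipschitz estimates for approximate solutions. We are not aware of a published rate for exact solutions of general set optimization problems that avoids a growth condition.

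Ansari, Hussain and Sharma [9] studied stability without convexity for the partial order $\preceq_K^{ml}$ of Karaman *et al.* [10]. They introduced weak and weak# Lipschitz continuity, as well as *ml*-quasiconnectedness, as hypotheses on the objective mapping. The whole solution set need not converge under these hypotheses (Example 2.1). We therefore ask which minimal values are stable and at what rate, and we apply the two Lipschitz notions of [9] to the minimal value mapping itself.

We work in the image space. Feasible sets are compact, and objective mappings are continuous with compact values in the unit ball of $\mathbb R^d$, $d\ge2$. Our first result is that a dense set of minimal values is Hölder stable under arbitrary perturbations, with the following exponents, each of which is optimal.

| | compact values | compact convex values |
|---|---|---|
| continuous objective | $\frac1{d+1}$ | $\frac2{d+1}$ |
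| Lipschitz objective of $n$ variables | $\max\{\frac1{d+1},\frac1{n+1}\}$ | $\max\{\frac2{d+1},\frac1{n+1}\}$ |

Our second result concerns rules that assign a nonempty set of exact minimal values to every convexlike problem at once. Any two such problems have minimal values at a distance proportional to the distance of their data. Nevertheless, no rule is Lipschitz. Hölder rules exist for every exponent below $2/(d+1)$ and for no exponent above it, and they can be chosen to approximate the whole set of minimal values. Single-valued rules with these exponents exist for $d\ge3$, and the critical exponent is attained for $d\ge4$. We do not settle attainment for $d=2,3$, or the best exponent of a single-valued rule for $d=2$.

The paper is arranged as follows. Section 2 contains the definitions. In Section 3, we construct a scalarization and estimate its monotonicity and convexity. Section 4 gives the rates without convexity, and Section 5 treats convexlike problems. In Section 6, we prove optimality and show that strict *ml*-quasiconnectedness cannot replace convexlikeness in the construction of Hölder rules.

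## 2. Preliminaries

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball of $\mathbb R^d$, and $K\subset\mathbb R^d$ is a closed convex pointed cone with nonempty interior. We fix $p\in\mathbb R^d$ such that
$$\langle p,k\rangle\ge2|k|,\qquad\forall k\in K.$$
The letters $c,C$ denote positive constants which may change from line to line. Unless otherwise stated, they depend only on $d$ and $K$.

Let $\mathscr K$ be the family of nonempty compact subsets of $\mathbb B$, and let $\mathscr C$ be the subfamily of convex sets. Both are compact in the Hausdorff distance $h$. Support functions identify $\mathscr C$ with a compact convex subset of a Banach space; see [11]. We write $H$ for the Hausdorff distance between subfamilies of $(\mathscr K,h)$. We also put $\delta_A(x)=\operatorname{dist}(x,A)$ and $\lambda(A)=\min_{a\in A}\langle p,a\rangle$. If $A$ is convex, $\pi_A$ denotes the metric projection. It is nonexpansive, and $\nabla\delta_A^2(x)=2(x-\pi_Ax)$.

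**Definition 2.1.** [10] We write $A\preceq_K^{ml}B$, or simply $A\preceq B$, if $(A\mathbin{\dot-}B)\cap(-K)\ne\emptyset$, that is, if $B\subseteq A+k$ for some $k\in K$. We write $A\prec B$ if $k$ can be taken in $\operatorname{int}K$.

The relation $\preceq$ is a partial order on $\mathscr K$, compatible with Minkowski convex combinations.

A *problem* is a pair $P=(F,S)$, where $S$ is a nonempty compact metric space and $F:S\to\mathscr K$ is continuous. It stands for
$$\text{Minimize }F(x),\quad\text{subject to }x\in S.\tag{SOP}$$
Let $V(P)=\{F(x):x\in S\}$. The $\preceq$-minimal members of $V(P)$ are the *minimal values*, and they form the family $M(P)$. The set of *ml*-minimal solutions is $E(P)=\{x\in S:F(x)\in M(P)\}$. We measure perturbations by
$$\rho(P,P')=H\big(V(P),V(P')\big).$$
This covers perturbations of both $F$ and $S$. Indeed, if $F$ is $L$-Lipschitz on a space containing $S\cup S'$, then $\rho(P,P')\le\sup_{x\in S'}h(F(x),F'(x))+Lh(S,S')$.

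**Definition 2.2.** A problem $P=(F,S)$ is said to be

(a) *convexlike* if its values are convex and, for all $u,v\in S$ and $s\in[0,1]$, there is $x\in S$ with $F(x)\preceq(1-s)F(u)+sF(v)$;

(b) *strictly ml-quasiconnected* [9] if, whenever $u\ne v$, $F(u)\preceq A$ and $F(v)\preceq A$ for a nonempty set $A$, there is a path $\gamma$ in $S$ from $u$ to $v$ with $F(\gamma(s))\prec A$ for $0<s<1$.

Every problem whose objective mapping has a convex graph is convexlike.

**Definition 2.3.** A minimal value $A\in M(P)$ is *stable of order* $\alpha$ if there is $L>0$ such that every problem $P'$ has a minimal value $A'$ with $h(A,A')\le L\rho(P,P')^\alpha$.

The following definition adapts [9, Definitions 2.8 and 2.9].

**Definition 2.4.** A *submapping* of $M$ on a class of problems assigns to each $P$ in the class a nonempty family $\Gamma(P)\subseteq M(P)$. It is said to be

(a) *weak Lipschitz* if there is $L$ such that, for all $P,P'$ in the class, some $A\in\Gamma(P)$ and $A'\in\Gamma(P')$ satisfy $h(A,A')\le L\rho(P,P')$;

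(b) *weak# Hölder of order* $\alpha$ if there is $L$ such that $H(\Gamma(P),\Gamma(P'))\le L\rho(P,P')^\alpha$ for all $P,P'$ in the class.

Submappings as in (b) are Hölder analogues of the cores used in the theory of Lipschitz selections [12]. The next example shows why one has to pass to submappings.

**Example 2.1.** Let $S=[0,1]$, $K=\mathbb R^2_+$ and, up to a common scaling,
$$F_0(x)=[x,x+1]^2,\qquad F_j(x)=[x,x+1+x/j]^2.$$
These mappings are Lipschitz with convex graphs, $F_j\to F_0$ uniformly, and $F_0$ is strictly *ml*-quasiconnected. If $F_j(u)\preceq F_j(x)$ with $j\ge1$, then the side lengths give $u\ge x$ and the lower corners give $u\le x$. Hence $E(F_j,S)=[0,1]$, whereas $E(F_0,S)=\{0\}$. In particular, the upper convergence asserted in [9, Theorems 4.1 and 4.2] needs further assumptions. We use no result of [9].

For $A,D\in\mathscr K$, define
$$\Delta(A,D)=\min_{k\in K}\ \max_{y\in D}\ \delta_{A+k}(y).$$

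**Lemma 2.1.** *The following assertions hold.*

(a) *$\Delta$ is $1$-Lipschitz in each argument, and $\Delta(A,D)=0$ if and only if $A\preceq D$.*

(b) *$\Delta(\cdot,D)$ is nondecreasing for $\preceq$ and convex with respect to Minkowski combinations.*

(c) *$h(A,B)\le(1+|p|)\max\{\Delta(A,B),\Delta(B,A)\}$.*

(d) *If $D\in M(P)$, $A_j\in V(P)$ and $\Delta(A_j,D)\to0$, then $A_j\to D$.*

*Proof.* Assertions (a) and (b) follow from the definition, the convexity of the cone $K$, and the inequality $\delta_{(1-s)A+sB}\le(1-s)\delta_A+s\delta_B$.

Let $s$ be the maximum in (c). Then $B\subseteq A+k+s\mathbb B$ and $A\subseteq B+k'+s\mathbb B$ for some $k,k'\in K$. Applying $\lambda$ to both inclusions and adding, we get $2|k|+2|k'|\le2s|p|$. This gives (c).

In (d), every cluster point $A$ lies in $V(P)$ and satisfies $A\preceq D$, so $A=D$. □

## 3. A Scalarization by Distance Functions

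Let $\Omega$ be the closed ball with centre $-p$ and radius $|p|+7$, so that $7\mathbb B\subseteq\Omega$. For a nonempty compact set $A$, define
$$\Phi(A)=\frac1{\operatorname{vol}\Omega}\int_\Omega\big(\delta_A(x)+\delta_A(x)^2\big)\,dx.$$
Since $|\delta_A-\delta_B|\le h(A,B)$, the function $\Phi$ is Lipschitz on $\mathscr K$.

**Lemma 3.1.** *Let $A$ be compact and convex, let $B$ be compact, and let $b\in B$ with $r=\delta_A(b)>0$. Put $u=(b-\pi_Ab)/r$. If $x=b+\tau u+v$ with $\tau\ge0$ and $v\perp u$, then*
$$\delta_A(x)\ge\tau+r,\qquad\delta_B(x)^2\le\tau^2+|v|^2.$$
*In particular, $\delta_A(x)^2-\delta_B(x)^2\ge r$ when $\tau\ge1$ and $|v|^2\le r$.*

*Proof.* The set $A$ lies in the half-space $\{z:\langle z-\pi_Ab,u\rangle\le0\}$, and $b\in B$. □

**Theorem 3.1.** *Let $A,B\in\mathscr K$ and $A\preceq B$. Then*
$$\Phi(B)-\Phi(A)\ge c\,h(A,B)^{d+1}.$$
*If $A$ and $B$ are convex, the exponent $d+1$ can be replaced by $(d+1)/2$.*

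*Proof.* Let $B\subseteq A':=A+k$ with $k\in K$. Then $|k|\le2$ and $A'\subseteq3\mathbb B$. For $a\in A$, we have
$$|x-a-k|^2\ge|x-a|^2-2\langle k,x\rangle-2|k|.$$
Also $\delta_{A'}\ge\delta_A-|k|$. Since the mean of $x$ over $\Omega$ is $-p$, we obtain
$$\Phi(A')-\Phi(A)\ge2\langle p,k\rangle-3|k|\ge|k|.\tag{3.1}$$

Let $r=h(A',B)\le2$, and choose $a'\in A'$ with $\delta_B(a')=r$. We have $\delta_B\ge\delta_{A'}$ everywhere, and $\delta_B-\delta_{A'}\ge r/2$ on $a'+(r/4)\mathbb B$. Therefore $\Phi(B)-\Phi(A')\ge cr^{d+1}$.

If $B$ is convex and $r>0$, Lemma 3.1 gives $\delta_B^2-\delta_{A'}^2\ge r$ on a cylinder in $7\mathbb B$ of length $1$ and radius $\sqrt r$. Therefore $\Phi(B)-\Phi(A')\ge cr^{(d+1)/2}$.

Both assertions now follow from (3.1), $|k|\le 2$ and $h(A,B)\le|k|+r$. □

Thus $\Phi$ is strictly increasing. Minimizing it over the compact family $\{A\in V(P):A\preceq B\}$, we see that
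$$\text{every }B\in V(P)\text{ satisfies }B'\preceq B\text{ for some }B'\in M(P).\tag{3.2}$$

We next show that $\Phi$ is uniformly convex on $\mathscr C$. Put $\omega(0)=0$ and, for $s>0$,
$$\omega(s)=\begin{cases}s^{1/2},&d=2,\\ \big(s\log(e+1/s)\big)^{1/2},&d=3,\\ s^{2/(d+1)},&d\ge4.\end{cases}$$
This function is increasing, and $\omega(as)\le a\,\omega(s)$ for $a\ge1$.

**Theorem 3.2.** *For $A,B\in\mathscr C$, the number $\beta=\Phi(A)+\Phi(B)-2\Phi\big(\tfrac12(A+B)\big)$ is nonnegative, and $h(A,B)\le C\omega(\beta)$.*

*Proof.* Let $g=|\pi_A-\pi_B|$. The point $\frac12(\pi_Ax+\pi_Bx)$ belongs to $\frac12(A+B)$. By the triangle inequality and the parallelogram law,
$$2\delta_{(A+B)/2}\le\delta_A+\delta_B,\qquad2\delta_{(A+B)/2}^2\le\delta_A^2+\delta_B^2-\tfrac12g^2.$$
Hence $\beta\ge c\int_{7\mathbb B}g^2$.

Let $r=h(A,B)\in(0,2]$. By symmetry, we may assume that $r=\delta_A(b)$ for some $b\in B$. Take $u$ as in Lemma 3.1. The function $q=\delta_A^2-\delta_B^2$ satisfies $|\nabla q|=2g$, and $|q|\le(\delta_A+\delta_B)g\le16g$ on $7\mathbb B$.

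Fix $\tau\in[1,2]$ and a unit vector $w\perp u$. Put $x(s)=b+\tau u+sw$ and $s_0=\sqrt{r/2}\le1$. For every $s_1\in[1,2]$, Lemma 3.1 gives
$$r\le q(x(s_0))\le16\,g(x(s_1))+2\int_{s_0}^2g(x(s))\,ds.$$
We average over $s_1$ and apply the Cauchy–Schwarz inequality to get
$$r^2\le18^2\,I\int_{s_0}^2g(x(s))^2s^{d-2}\,ds,\qquad\text{where }I=\int_{s_0}^2s^{2-d}\,ds.$$
Integration over $\tau$ and $w$, in cylindrical coordinates, yields $r^2\le CI\beta$.

If $d=2$, then $I\le2$. If $d\ge4$, then $I\le Cr^{(3-d)/2}$, so $r^{(d+1)/2}\le C\beta$. If $d=3$, then $I=\frac12\log(8/r)$, so either $r\le\sqrt\beta$ or $I\le C\log(e+1/\beta)$. In each case $r\le C\omega(\beta)$. □

**Remark 3.1.** Integral norms of distance functions and their gradients are standard in shape analysis [13]. Vitale [14] compared $h$ with integral norms of support functions. Those norms would lose too much here: a cone of height $r$ erected on a facet changes the mean width only by an amount of order $r^d$.

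## 4. Rates of Convergence without Convexity

**Theorem 4.1.** *Let $P=(F,S)$ be a problem. Put $\kappa=(d-1)/2$ if all its values are convex, and $\kappa=d$ otherwise. Put $\nu=\min\{n,\kappa\}$ if $S\subset\mathbb R^n$ and $F$ is Lipschitz, and $\nu=\kappa$ otherwise. Then the minimal values that are stable of order $1/(1+\nu)$ are dense in $M(P)$.*

*Proof.* In this proof, constants may depend on $P$. In the Lipschitz case, let $L\ge1$ be a Lipschitz constant of $F$. Let $U$ be the set of points within distance $1$ of $S$, let $\xi:U\to S$ be a Borel nearest point map, and put
$$\Theta(A)=\frac1{\operatorname{vol}U}\int_U\Delta\big(A,F(\xi(x))\big)\,dx.$$
Otherwise put $\Theta=0$. By Lemma 2.1, $\Theta$ is nondecreasing and $1$-Lipschitz.

Let $D\in M(P)$ and $t>0$. Let $A_t$ minimize
$$\Psi=\Phi+\Theta+t\Delta(\cdot,D)$$
over $V(P)$. Since $\Psi$ is strictly increasing, $A_t\in M(P)$. From $\Psi(A_t)\le\Psi(D)$ we get $\Delta(A_t,D)\le C/t$. Hence $A_t\to D$ as $t\to\infty$, by Lemma 2.1(d). It remains to prove that each $A_t$ is stable. From now on, constants may also depend on $t$.

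Let $P'$ be any problem and $\varepsilon=\rho(P,P')\le2$. Choose $B\in V(P')$ with $h(A_t,B)\le\varepsilon$. By (3.2), there is $B'\in M(P')$ with $B'\preceq B$. Choose $u\in S$ with $h(F(u),B')\le\varepsilon$. Then
$$\Psi(B)-\Psi(B')\le\Psi(A_t)-\Psi(F(u))+C\varepsilon\le C\varepsilon.\tag{4.1}$$
All three terms of $\Psi$ are nondecreasing, so the same bound holds for the increments of $\Phi$ and $\Theta$. Theorem 3.1 now gives $h(A_t,B')\le C\varepsilon^{1/(d+1)}$.

Suppose that the values of $F$ are convex. Then $\operatorname{conv}B$ and $\operatorname{conv}B'$ are within $\varepsilon$ of $A_t$ and $F(u)$, respectively, and $\operatorname{conv}B'\preceq\operatorname{conv}B$. Thus (4.1) also holds for the convex hulls. The convex case of Theorem 3.1 gives
$$h(A_t,B')\le3\varepsilon+h(\operatorname{conv}B,\operatorname{conv}B')\le C\varepsilon^{2/(d+1)}.$$

Finally, consider the Lipschitz case, and let $r=\Delta(B,B')\le2$. Assume that $r\ge8\varepsilon$. For $|x-u|\le r/(16L)$, we have $x\in U$ and $|\xi(x)-u|\le r/(8L)$. Hence $h(F(\xi(x)),B')\le r/4$, and so
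$$\Delta\big(B,F(\xi(x))\big)-\Delta\big(B',F(\xi(x))\big)\ge r/2.$$
For all other $x\in U$, this difference is nonnegative. Therefore $cr^{n+1}\le\Theta(B)-\Theta(B')\le C\varepsilon$. Thus $r\le C\varepsilon^{1/(n+1)}$, and this also holds when $r<8\varepsilon$. Since $\Delta(B',B)=0$, Lemma 2.1(c) gives $h(A_t,B')\le C\varepsilon^{1/(n+1)}$. □

**Remark 4.1.** The perturbed problems in Theorem 4.1 need not be Lipschitz or convex-valued. In contrast with [7], the growth condition is not assumed; Theorem 3.1 supplies it. The density assertion is in the spirit of the Arrow–Barankin–Blackwell theorem [15].

## 5. Hölder Submappings for Convexlike Problems

Theorem 4.1 compares one problem with its neighbours. We now choose minimal values consistently for all convexlike problems. No constant in this section depends on the feasible set or on its dimension.

**Theorem 5.1.** *Let $P$ be convexlike, $D\in\mathscr C$ and $t\ge0$. Then $\Phi+t\Delta(\cdot,D)$ has a unique minimizer $\sigma_t(P,D)$ on $V(P)$, and it belongs to $M(P)$. For every convexlike $P'$ and every $D'\in\mathscr C$,*
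$$h\big(\sigma_t(P,D),\sigma_t(P',D')\big)\le C\,\omega\Big((1+t)\big(\rho(P,P')+h(D,D')\big)\Big).$$
*Moreover, for $t>0$,*
$$\Delta(\sigma_t(P,D),D)\le\min_{B\in V(P)}\Delta(B,D)+C/t.\tag{5.1}$$

*Proof.* Put $\Psi=\Phi+t\Delta(\cdot,D)$, and let $A$ be a minimizer. It is a minimal value because $\Psi$ is strictly increasing. It satisfies (5.1) because $\Phi$ is bounded.

Let $B\in V(P)$. Since $P$ is convexlike, $\Psi(A)\le\Psi(\frac12(A+B))$. Together with the convexity of $\Delta(\cdot,D)$, this gives
$$\Psi(B)-\Psi(A)\ge\Psi(A)+\Psi(B)-2\Psi\big(\tfrac12(A+B)\big)\ge\Phi(A)+\Phi(B)-2\Phi\big(\tfrac12(A+B)\big).$$
By Theorem 3.2,
$$h(A,B)\le C\omega\big(\Psi(B)-\Psi(A)\big).\tag{5.2}$$
In particular, the minimizer is unique.

Let $\Psi'$ and $A'$ correspond to $(P',D')$, and put $\varepsilon=\rho(P,P')+h(D,D')\le4$. Choose $B\in V(P)$ within $\varepsilon$ of $A'$, and $B'\in V(P')$ within $\varepsilon$ of $A$. Then
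$$\Psi(B)-\Psi(A)\le\Psi'(A')-\Psi'(B')+C(1+t)\varepsilon\le C(1+t)\varepsilon.$$
The estimate follows from (5.2) and $\varepsilon\le C\omega(\varepsilon)$. □

If only two problems are compared, there is no loss of exponent.

**Theorem 5.2.** *The mapping $M$ is weak Lipschitz on the class of convexlike problems, with constant $2(1+|p|)$.*

*Proof.* Let $\varepsilon=\rho(P,P')$. If $\varepsilon=0$, then $M(P)=M(P')$. Otherwise, choose $t$ so large that the last term of (5.1) is at most $\varepsilon$. By Theorem 5.1, $D\mapsto\sigma_t(P,\sigma_t(P',D))$ is a continuous self-map of $\mathscr C$. By Schauder's theorem, it has a fixed point $A$.

Put $A'=\sigma_t(P',A)$, so that $A=\sigma_t(P,A')$. Then $A\in M(P)$ and $A'\in M(P')$. Each of these sets is within $\varepsilon$ of a value of the other problem. Hence (5.1) gives $\Delta(A,A')\le2\varepsilon$ and $\Delta(A',A)\le2\varepsilon$. Lemma 2.1(c) completes the proof. □

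For $d=2$, Theorem 5.1 gives only the exponent $1/2$, the usual limit of arguments based on strong convexity. To approach $2/3$, we use a sequence of approximate projections.

Let $Z$ be a compact convex subset of a Hilbert space, let $q$ be a point, and let $s>0$. We call $\|z-q\|^2-\operatorname{dist}(q,Z)^2$ the *excess* of $z\in Z$. We denote by $N(Z,q,s)$ the set of points of $Z$ with excess at most $s^2$.

**Lemma 5.1.** *Let $z\in N(Z,q,s)$. Then $\|z-\pi_Zq\|\le s$. If $Z'$ is compact and convex with Hausdorff distance at most $\eta$ from $Z$, then, for every $q'$, there is $z'\in N(Z',q',s)$ with*
$$\|z-z'\|\le4\|q-q'\|+5\eta+4\eta\operatorname{dist}(q',Z')/s.$$

*Proof.* Put $y=\pi_Zq$. If $w\in Z$ has excess $a^2$, then $\|w-y\|\le a$ by the projection inequality. This proves the first assertion. If $a>s$, then $y+(s/a)^2(w-y)$ belongs to $N(Z,q,s)$ by convexity, and its distance from $w$ is at most $(1-s^2/a^2)a\le2(a-s)$. Thus, for any $Z$, $q$ and $\tau\ge0$,
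$$\text{a point of excess at most }(s+\tau)^2\text{ is within }2\tau\text{ of }N(Z,q,s).\tag{5.3}$$

Let $\zeta=\|q-q'\|$ and $y'=\pi_Zq'$. Then $\|z-y'\|\le s+\zeta$. The excess of $z$ with respect to $q'$ equals
$$\|z-q\|^2-\|y'-q\|^2+2\langle z-y',q-q'\rangle\le s^2+2\zeta(s+\zeta)\le(s+2\zeta)^2.$$
By (5.3), there is $z_1\in N(Z,q',s)$ within $4\zeta$ of $z$.

Choose $z_2\in Z'$ within $\eta$ of $z_1$, and put $R=\operatorname{dist}(q',Z')$. Since $\operatorname{dist}(q',Z)\le R+\eta$, we have $\|z_2-q'\|\le\sqrt{R^2+s^2}+2\eta$. Hence the excess of $z_2$ in $Z'$ is at most
$$s^2+4\eta(R+s)+4\eta^2\le\big(s+2\eta(1+R/s)\big)^2.$$
A second application of (5.3) completes the proof. □

**Theorem 5.3.** *Let $0<\alpha<2/(d+1)$, or let $d\ge4$ and $\alpha=2/(d+1)$. There are submappings $\Gamma_t$, $t\ge1$, of $M$ on the class of convexlike problems such that*

(i) *$H(\Gamma_t(P),\Gamma_t(P'))\le L_t\,\rho(P,P')^\alpha$, where $L_t$ depends only on $d,K,\alpha,t$;*

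(ii) *$H(\Gamma_t(P),M(P))\to0$ as $t\to\infty$, for every convexlike $P$.*

*Proof.* It suffices to construct submappings $\Gamma_{t,D}$, $D\in\mathscr C$, that satisfy (i) uniformly in $D$ and have the property
$$D\in V(P),\ A\in\Gamma_{t,D}(P)\ \Longrightarrow\ \Delta(A,D)\le C_0/t,\tag{5.4}$$
with $C_0$ independent of $t$. Indeed, $\Gamma_t=\bigcup_D\Gamma_{t,D}$ then satisfies (i). By Lemma 2.1(d), the distance from each $D\in M(P)$ to $\Gamma_t(P)$ tends to zero. Since $M(P)$ is totally bounded, (ii) follows.

For $d\ge3$, we take $\Gamma_{t,D}(P)=\{\sigma_t(P,D)\}$ and apply Theorem 5.1.

Let $d=2$. Fix $t$ and $D$, and choose $\gamma\in(0,4/5)$ with $\frac{4/5}{2-\gamma}\ge\alpha$. Constants may now depend on $t$ and $\gamma$, but not on $D$ or on the problem.

*Step 1. An embedding.* Let $\mathcal H=\mathbb R\oplus L^2(\mathbb T)$, where $\mathbb T$ is the circle $|x|=2$ with normalized arc length. We regard the elements of $\mathcal H$ as functions on $\mathbb T$ together with one extra point. We write $\|\cdot\|_\infty$ for the supremum norm and $\mathbf 1$ for the constant function. For $A\in\mathscr C$, put
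$$J(A)=\big(\lambda(A)+t\Delta(A,D),\ \delta_A|_{\mathbb T}\big).$$
The map $J$ is Lipschitz, and each of its coordinates is convex in $A$. The ray $b+\tau u$ of Lemma 3.1 meets $\mathbb T$, so
$$h(A,B)\le\|J(A)-J(B)\|_\infty.\tag{5.5}$$
Let $Z(P)$ be the closed convex hull of $J(V(P))$. It is compact, and the Hausdorff distance between $Z(P)$ and $Z(P')$ is at most $C\rho(P,P')$.

On $\mathbb T$, we have $1\le\delta_A\le3$ and $\nabla\delta_A=(x-\pi_Ax)/\delta_A$. Hence the functions $\delta_A|_{\mathbb T}$ have uniformly Lipschitz derivatives. By the Arzelà–Ascoli theorem, so do the $\mathbb T$-components of all elements of all sets $Z(P)$. Let $f$ be a difference of two such components. Its derivative vanishes at a maximum point of $|f|$, so $|f|\ge\frac12\|f\|_\infty$ on an arc of length $c\|f\|_\infty^{1/2}$. The first components are bounded. It follows that
$$\|z-z'\|_\infty\le C\|z-z'\|^{4/5},\qquad z\in Z(P),\ z'\in Z(P').\tag{5.6}$$

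*Step 2. Supported points are minimal values.* Let $\|\mu-\mathbf 1\|_\infty\le1/4$, and put $\Psi_\mu=\langle\mu,J(\cdot)\rangle$. If $B\subseteq A+k$ with $k\in K$, then $\lambda(B)\ge\lambda(A)+2|k|$ and $\delta_B\ge\delta_A-|k|$. Therefore
$$\Psi_\mu(B)-\Psi_\mu(A)\ge\tfrac34\cdot2|k|-\tfrac54|k|=\tfrac14|k|.$$
If $k=0$ and $A\ne B$, then $J(B)\ge J(A)$, and the difference is positive by (5.5). Thus $\Psi_\mu$ is strictly increasing on $\mathscr C$.

For each $y\in Z(P)$, there are $\bar A\in\mathscr C$ and $A\in V(P)$ with $J(\bar A)\le y$ and $A\preceq\bar A$. For a finite convex combination, take the corresponding Minkowski combination as $\bar A$ and use convexlikeness repeatedly. The general case follows by compactness.

If $y$ minimizes $\langle\mu,\cdot\rangle$ on $Z(P)$, then
$$\Psi_\mu(A)\le\Psi_\mu(\bar A)\le\langle\mu,y\rangle\le\Psi_\mu(A).$$
Hence $A=\bar A$, $y=J(A)$ and $A\in M(P)$. If $D\in V(P)$, then $\Psi_\mu(A)\le\Psi_\mu(D)$. This gives the bound in (5.4), since $|\lambda|\le|p|$ on $\mathscr C$ and the distance functions are at most $3$ on $\mathbb T$.

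*Step 3. The submapping.* Define $Q$ by $Q^{1-\gamma}=8$, and put
$$s_j=Q^{-j},\qquad b_j=bQ^{j\gamma},\qquad\theta=Q^{-\gamma},$$
where $b>0$ will be chosen below. Write $Z=Z(P)$. We call a sequence $(q_j,z_j)_{j\ge0}$ *admissible* for $P$ if
$$q_0=-\mathbf 1/b,\qquad z_j\in N(Z,q_j,s_j),\qquad q_{j+1}=\theta q_j+(1-\theta)z_j.$$
Every finite initial segment can be continued. Put $y_j=\pi_Zq_j$ and $\mu_j=b_j(y_j-q_j)$. Then $y_j$ minimizes $\langle\mu_j,\cdot\rangle$ on $Z$.

By Lemma 5.1, $\|z_j-y_j\|\le s_j$. Since $y_j$ is also the projection of $\theta q_j+(1-\theta)y_j$, we have $\|y_{j+1}-y_j\|\le s_j$. Hence $y_j$ converges to some $y\in Z$, and $\|y-z_j\|\le Cs_j$. Moreover, $\mu_0=\mathbf 1+by_0$ and
$$\mu_{j+1}-\mu_j=b_{j+1}(y_{j+1}-y_j)+(b_{j+1}-b_j)(y_j-z_j).$$
By (5.6),
$$\|\mu_0-\mathbf 1\|_\infty+\sum_j\|\mu_{j+1}-\mu_j\|_\infty\le Cb+Cb\sum_jQ^{-j(4/5-\gamma)},$$
with $C$ independent of $b$. We fix $b$ so that the right-hand side is at most $1/4$.

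Then $\mu_j$ converges to a weight $\mu$ as in Step 2, and $y$ minimizes $\langle\mu,\cdot\rangle$ on $Z$. Thus $y=J(A)$ with $A\in M(P)$. Let $\Gamma_{t,D}(P)$ be the family of all sets $A$ obtained from admissible sequences. It is nonempty and satisfies (5.4). We also record that
$$\operatorname{dist}(q_j,Z)=\|\mu_j\|/b_j\le2/b_j.\tag{5.7}$$

*Step 4. The Hölder estimate.* We may assume that $0<\varepsilon=\rho(P,P')\le1$. Let $A$ come from an admissible sequence $(q_j,z_j)$ for $P$. Note that $1/(b_js_j)=8^j/b$. Using Lemma 5.1 and (5.7), we construct inductively an admissible sequence $(q_j',z_j')$ for $P'$ with
$$\|z_j-z_j'\|\le4\|q_j-q_j'\|+C\varepsilon8^j.$$
The same bound then holds for $\|q_{j+1}-q_{j+1}'\|$. Since $q_0=q_0'$, induction gives
$$\|z_j-z_j'\|\le C\varepsilon8^j=C\varepsilon s_j^{\gamma-1}.$$
The resulting set $A'\in\Gamma_{t,D}(P')$ therefore satisfies
$$\|J(A)-J(A')\|\le C\big(s_j+\varepsilon s_j^{\gamma-1}\big),\qquad\forall j\ge0.$$
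Choose $j$ with $s_{j+1}<\varepsilon^{1/(2-\gamma)}\le s_j$. By (5.5) and (5.6),
$$h(A,A')\le C\varepsilon^{(4/5)/(2-\gamma)}\le C\varepsilon^\alpha.$$
Exchanging $P$ and $P'$ completes the proof. □

**Remark 5.1.** Lemma 5.1 is a form of the Lipschitz stability of approximate minimizers of convex functions; see Attouch and Wets [16]. Step 3 amounts to adding successive quadratic penalties, an idea from the Borwein–Preiss principle [17] and from recursive regularization [18]. The feature used here is that (5.6) keeps the multipliers pointwise positive, so the limit is an exact minimal value.

Theorem 5.3 gives sets of exact solutions that converge even in the situation of Example 2.1.

**Corollary 5.1.** *Let $P=(F,S)$ and $P_j=(F_j,S_j)$ be convexlike, with $\rho(P_j,P)\le\varepsilon_j\to0$. In the notation of Theorem 5.3, let $t_j\to\infty$ so slowly that $L_{t_j}\varepsilon_j^\alpha\to0$. Then $H(\Gamma_{t_j}(P_j),M(P))\to0$.*

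*Assume further that $S_j\xrightarrow{PK}S$ in a compact metric space $T$, that $F_j\to F$ uniformly on $T$, and that $F$ is continuous on $T$ and injective on $S$. Then*
$$\{x\in S_j:F_j(x)\in\Gamma_{t_j}(P_j)\}\xrightarrow{PK}\operatorname{cl}E(P),$$
*where $PK$ denotes Painlevé–Kuratowski convergence.*

*Proof.* The first assertion follows from the triangle inequality. If points $x_j$ of the displayed sets converge to $x$ along a subsequence, then $x\in S$ and $F(x)\in\operatorname{cl}M(P)=\{F(u):u\in\operatorname{cl}E(P)\}$. Hence $x\in\operatorname{cl}E(P)$. Conversely, for $x\in E(P)$, there are points $x_j$ in these sets with $F_j(x_j)\to F(x)$. Compactness and injectivity give $x_j\to x$. Since the lower limit is closed, the proof is complete. □

## 6. Optimality of the Exponents

In this section, $\kappa=(d-1)/2$ refers to convex values and $\kappa=d$ to compact values. The first lemma uses disjoint caps, as in the entropy estimates for convex bodies of Dudley [19] and Bronshtein [20].

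**Lemma 6.1.** *There are numbers $a_j>0$, $j\ge1$, with the following property. Let $m_j\in\mathbb N$ and $r_j>0$ satisfy $1\le m_j\le a_jr_j^{-\kappa}$, and put $\Pi=\prod_j[0,r_j]^{m_j}$. Then there is a map $G:\Pi\to\mathscr K$ such that*
$$h(G(y),G(y'))=\|y-y'\|_\infty,\qquad G(y)\preceq G(y')\iff y\le y'.$$
*If $\kappa=(d-1)/2$, the graph of $G$ is convex.*

*Proof.* Let $\kappa=(d-1)/2$. Choose disjoint open balls $W_j$ centred on the unit sphere, none of which contains the unit vectors $\pm e_1$. For a unit vector $u$, the cap $\{z\in\mathbb B:\langle z,u\rangle\ge1-r\}$ lies within $\sqrt{2r}$ of $u$. Hence, if $a_j$ is small enough, then $r_j<1$ and $W_j$ contains $m_j$ disjoint caps of depth $r_j$, with directions $u_{j,i}$. Put
$$G(y)=\{z\in\mathbb B:\langle z,u_{j,i}\rangle\le1-y_{j,i}\text{ for all }j,i\}.$$

Since the caps are disjoint, $(1-y_{j,i})u_{j,i}\in G(y)$. Thus $G(y')\subseteq G(y)$ if and only if $y\le y'$, and $h(G(y),G(y'))\ge\|y-y'\|_\infty$. A point of $G(y)\setminus G(y')$ lies in exactly one cap. Moving it by at most $y'_{j,i}-y_{j,i}$ in the direction $-u_{j,i}$ keeps it in that cap and brings it into $G(y')$. This gives the reverse inequality.

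For $\kappa=d$, choose in the same way disjoint closed balls $u_{j,i}+r_j\mathbb B$ in the interior of $\mathbb B$. Put
$$G(y)=\{z\in\mathbb B:|z-u_{j,i}|\ge y_{j,i}\text{ for all }j,i\}.$$
The same two properties follow by moving points radially.

In both cases, $\pm e_1\in G(y')$ and $G(y)\subseteq\mathbb B$. Hence $G(y')\subseteq G(y)+k$ forces $k=0$. □

Given $n\ge1$, let $\nu=\min\{n,\kappa\}$ and $\nu_j=\nu j/(j+1)$. We take even integers $m_j\ge4$ and put $r_j=m_j^{-1/\nu_j}$. Since $\nu_j<\nu$, we can let $m_j$ grow so fast that
$$m_j\le a_jr_j^{-\kappa},\qquad r_{j+1}m_{j+1}^{1/n}\le r_j/8.$$
Put $\varepsilon_j=r_j/m_j=r_j^{1+\nu_j}$. Then
$$r_j/\varepsilon_j^{\alpha}\to\infty\quad\text{for every }\alpha>1/(1+\nu).\tag{6.1}$$

**Theorem 6.1.** *For each $n\ge1$ and each $\kappa\in\{d,(d-1)/2\}$, there is a problem with a Lipschitz objective on a cube of $\mathbb R^n$, convex-valued if $\kappa=(d-1)/2$, none of whose minimal values is stable of an order greater than $1/(1+\min\{n,\kappa\})$.*

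*Proof.* For each $j$, choose distinct points $w_{j,l}\in\mathbb Z^n$, $l\in\mathbb Z/m_j\mathbb Z$, of supremum norm at most $m_j^{1/n}$. Let $T$ be the compact set of all sums $u=\sum_jr_jw_{j,l_j}$. We call $l_j$ the $j$th digit of $u$. If two digit sequences first differ at $j$, their sums are at least $r_j/2$ apart, because $\sum_{i>j}2r_im_i^{1/n}<r_j/2$. Hence the map $y:T\to\Pi$ given by
$$y_{j,i}(u)=\varepsilon_j\big((l_j-i)\bmod m_j\big),\qquad i\in\mathbb Z/m_j\mathbb Z,$$
is $2$-Lipschitz. Extend it to a cube $S\supseteq T$ by
$$y_{j,i}(x)=\min\Big\{r_j,\ \max_{u\in T}\big(y_{j,i}(u)-2|x-u|\big)+2\operatorname{dist}(x,T)\Big\}.\tag{6.2}$$
The extension is $4$-Lipschitz, and $y(x)\ge y(u)$ for any $u\in T$ nearest to $x$. Thus all minimal values of $P=(G\circ y,S)$ are attained on $T$.

Fix $\bar u\in T$ and $j$, and let $l$ be the $j$th digit of $\bar u$. At every point of $T$ whose $j$th digit is $l$, add $\varepsilon_j$ to all coordinates of the $j$th block. The new map still takes values in $\Pi$ and is $2$-Lipschitz. Extending it by (6.2), we obtain a problem $P_j$ with $\rho(P,P_j)\le\varepsilon_j$.

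No modified point is a minimal solution of $P_j$. Indeed, replacing its digit $l$ by $l+1$ lowers the coordinate $(j,l+1)$ and leaves the others unchanged. So the minimal values of $P_j$ are attained at points $u\in T$ whose $j$th digit is $l+a$ with $0<a<m_j$. For such $u$, the $j$th block of $y(u)-y(\bar u)$ contains both $a\varepsilon_j$ and $(a-m_j)\varepsilon_j$. Hence every minimal value of $P_j$ is at distance at least $r_j/2$ from $G(y(\bar u))$. The assertion follows from (6.1). □

Taking $n\ge\kappa$ covers the first row of the table in Section 1. Thus every exponent in Theorem 4.1 is optimal.

**Remark 6.1.** Make the same modification at all even $j$th digits, or at all odd ones. This gives two problems at distance at most $\varepsilon_j$ whose minimal values are at least $r_j/4$ apart. Hence Theorem 5.2 fails without convexlikeness.

**Theorem 6.2.** *There is a problem with a convex graph none of whose minimal values is stable of an order greater than $2/(d+1)$, even under perturbations with a convex graph and the same feasible set.*

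*Moreover, on the class of convexlike problems, no submapping of $M$ is weak# Hölder of an order greater than $2/(d+1)$. This remains true on the subclass of problems whose feasible sets are polytopes, of unrestricted finite dimension.*

*Proof.* Take $\kappa=\nu=(d-1)/2$. Let $S$ be the set of all $x\in\Pi$ with
$$0\le x_{j,i}\le r_j/2,\qquad\sum_ix_{j,i}=m_jr_j/4,\qquad\forall j.$$
It is convex, and compact in the supremum norm. Put $P=(G,S)$.

Fix $\bar x\in S$ and $j$, and choose $i$ with $\bar x_{j,i}\ge r_j/4$. Let $\Lambda$ be the linear map that adds $(4/m_j)x_{j,i}$ to every coordinate of the $j$th block. Then $\Lambda(S)\subseteq\Pi$. The problem $P_j=(G\circ\Lambda,S)$ has a convex graph, and $\rho(P,P_j)\le2\varepsilon_j$.

We claim that every $x\in E(P_j)$ has $x_{j,i}=0$. Suppose that $x_{j,i}>0$, and put
$$R=\sum_{l\ne i}(r_j/2-x_{j,l})=\frac{m_jr_j}4-\frac{r_j}2+x_{j,i}\ \ge\ \max\Big\{\frac{m_jr_j}8,\ x_{j,i}\Big\}.$$
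Define $x'$ by
$$x'_{j,i}=0,\qquad x'_{j,l}=x_{j,l}+x_{j,i}\,\frac{r_j/2-x_{j,l}}R\quad(l\ne i),$$
leaving the other blocks unchanged. Then $x'\in S$ and $x'_{j,l}-x_{j,l}\le(4/m_j)x_{j,i}$. Thus $\Lambda x'\le\Lambda x$, with strict inequality at $(j,i)$. This proves the claim.

Consequently, every minimal value of $P_j$ is at distance at least $r_j/4$ from $G(\bar x)$. By (6.1), this proves the first assertion, and hence the second. For the last assertion, keep only the $j$th block and set the others to zero. The feasible set is then a polytope. The same estimates show that a Hölder constant of order $\alpha$ must be at least $r_j/(4(2\varepsilon_j)^\alpha)$ for every $j$, which contradicts (6.1). □

Theorems 5.3 and 6.2 show that the critical exponent for submappings is $2/(d+1)$ in every dimension $d\ge2$. For single-valued selections in the plane, they and Theorem 5.1 place it between $1/2$ and $2/3$.

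Our last example shows that no modulus of continuity is available if convexlikeness is replaced by strict *ml*-quasiconnectedness.

**Example 6.1.** Let $K=\mathbb R^3_+$ and $S=[0,2]^2$. We consider singleton-valued mappings, identified with functions $f:S\to\mathbb R^3$. A common scaling puts all values below in $\mathbb B$. We claim that, on the class of strictly *ml*-quasiconnected Lipschitz mappings of this kind, no submapping of $M$ is uniformly continuous for the uniform distance between objectives.

Put $\varphi_1(s)=s$ and $\varphi_2(s)=\min\{s,s^2\}$, and let $C_i\subset S$ be the graph of $\varphi_i$. Define
$$w_i(x)=\min\{\varphi_i(x_1),x_2\},\quad\ell_1(x)=2x_1+x_2,\quad\ell_2(x)=x_1+2x_2,\quad g_i=(-w_i,\ell_1,\ell_2).$$
Each $x\in S$ satisfies $z\le x$ for the point $z\in C_i$ with $w_i(z)=w_i(x)$. Hence the minimal solutions of $g_i$ lie on $C_i$.

The mapping $g_i$ is strictly *ml*-quasiconnected. Indeed, let $u\ne v$ and $g_i(u),g_i(v)\le a$. Take $z\in C_i$ with $w_i(z)=\min\{w_i(u),w_i(v)\}$. Then $z\le u,v$, and one of $u,v$ differs from $z$. So a point $z'>z$ of $C_i$ close to $z$ satisfies $g_i(z')<a$. The broken line through $u,z',v$ is the required path.

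For $\theta\in[0,1]$, put
$$f_\theta=\big(-(1-\theta)(w_i-1)_+,\ \theta\min\{\ell_1,3\},\ \theta\min\{\ell_2,3\}\big).$$
This does not depend on $i$. For $0<\varepsilon\le1$, each component of $f_\theta+\varepsilon g_i$ is a strictly increasing function of the corresponding component of $g_i$. Hence $f_\theta+\varepsilon g_i$ belongs to the class, and its minimal solutions lie on $C_i$.

The mappings $f_1+\varepsilon(\ell_1,\ell_1,\ell_1)$ and $f_0-\varepsilon(\ell_1,\ell_1,\ell_1)$ also belong to the class. Their components decrease strictly along every segment towards $(0,0)$ and $(2,2)$, respectively, and these points are their only minimal solutions.

Suppose that $\Gamma$ is a uniformly continuous submapping. Then $\operatorname{cl}\Gamma$ extends continuously to the uniform closure of the class. Its value $T_\theta\subset\mathbb R^3$ at $f_\theta$ is nonempty, compact and continuous in $\theta$. By the above,
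$$T_1=\{0\},\qquad T_0=\{(-1,0,0)\},\qquad T_\theta\subseteq f_\theta(C_1)\cap f_\theta(C_2).$$
For $\theta>0$, the map $f_\theta$ is injective on $[0,1]^2$, where $C_1$ and $C_2$ meet only at $(0,0)$ and $(1,1)$. So every nonzero point of $T_\theta$ has second coordinate $3\theta$. The set $\{\theta\in(0,1]:T_\theta=\{0\}\}$ is therefore open and closed in $(0,1]$, and it contains $1$. By continuity, $T_0=\{0\}$, a contradiction.
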